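# Bounding the Error of Synthetic Controls on Truncated Data: A Short Proof of the Karmakar–Mukherjee–Kar Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karmakar, Mukherjee and Kar bound the error of a synthetic control by its pre-treatment imbalance in a truncated Gaussian mixture model, as the number of periods $T$ grows. Under a subset of their assumptions, we give a short proof based on the Cauchy–Schwarz inequality and one Chernoff bound. It removes a condition number from the result and halves a constant. It covers each fixed weight vector, with any number of controls and factors. It requires $T\ge3$ and a screening threshold of at most a quarter of the assumed signal level, which holds for every fixed threshold and noise level once $T$ is large. For a fixed number of controls and large $T$, a second argument covers all weights on the screened controls simultaneously. Two examples show that neither the restriction on the threshold nor the restriction on the number of controls can simply be dropped.

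**Keywords:** Chernoff bound; latent factor model; selection bias; synthetic control; truncation

## 1 Introduction

The synthetic control (SC) method predicts the untreated outcome of a treated unit by a weighted average of control units. In a latent factor model, the error of this prediction can be bounded through the pre-treatment fit (Abadie et al., 2010; Ben-Michael et al., 2021).

Outcomes such as payments are often exactly zero, and units differ in when their zeros occur. Karmakar et al. (2025), henceforth KMK, model this by truncating the sum of a factor model and a group-specific dampening sequence. Their Theorem 1 bounds the SC error for weights supported on the controls whose zeros resemble those of the treated unit. All our references to that work are to its manuscript of September 6, 2023.

### 1.1 Error Bounds for Synthetic Controls under Truncation

The only earlier proof we know is that of KMK. It first recovers the group membership of all controls. It then inverts the factor design by least squares, bounds the spectrum of the pseudo-inverse, and dominates the transformed noise by maxima of chi-type variables. It also treats the noise in the periods with large payments as centered Gaussian, although that same noise selects those periods.

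Our contributions are as follows.

1. We prove the theorem by controlling a single scalar sum of pre-treatment noise (Theorem 1). No matrix is inverted and no maximal inequality is applied to that noise. The selection of periods is handled exactly, and the bound is sharper.

2. KMK's noise calculation is for a fixed weight vector. For a fixed number of controls and large $T$, we extend the bound to weights on the screened controls that are chosen from the data (Theorem 2). The proof of Theorem 1 does not use this extension.

3. KMK work in the regime $T\to\infty$ without specifying what else may vary with $T$. We show that their bound can fail if the threshold is unrestricted, or if the weights are chosen from the data and the number of controls is unrestricted (Lemma 4).

Splitting the error into factor imbalance and noise follows Abadie et al. (2010) and Ben-Michael et al. (2021). Inequality (5) below is standard; Spruk (2026, Proposition 1) gives its leverage form. Our Lemma 1 reproves KMK's Lemma 2 for a single control. The new step is Lemma 2. Beyond textbook probability we use one classical fact: the standard normal hazard rate is increasing and convex on $\mathbb R$ (Sampford, 1953).

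### 1.2 Organization of the paper

Section 2 gives the model and the results. Section 3 discusses their scope. The supplement contains all proofs.

## 2 Methodology

### 2.1 Set-up and notations

Let $b$ be a treated unit and $c=1,\dots,C$ the controls. Treatment occurs between periods $T-1$ and $T$. The untreated payments are

$$
y_{it}=\max(z_{it},0),\qquad z_{it}=f_{it}+\delta_{it}+\epsilon_{it},\qquad f_{it}=\boldsymbol\phi_i'\boldsymbol\mu_t, \tag{1}
$$

where the $\epsilon_{it}$ are independent $N(0,\sigma^2)$. The vectors $\boldsymbol\phi_i,\boldsymbol\mu_t\in\mathbb R^K$ and the dampening sequences $\Delta_i=(\delta_{i1},\dots,\delta_{iT})\le\mathbf 0$ are nonrandom and may depend on $T$. Put

$$
\gamma=2\sigma\sqrt{\log(CT)},\qquad f^*=\max_{i,t}f_{it},\qquad \mathcal C_b=\{c:\Delta_c=\Delta_b\}.
$$

We use only the following parts of KMK's assumptions A1–A6, and keep their labels.

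- **A1.** $f_{it}\ge\gamma$ for all $i,t$.
- **A3.** Each $\delta_{iT}$ lies in $(-\infty,-f^*-\gamma]\cup[-\sigma\sqrt{\log T},0]$.
- **A4.** If $\Delta_i\ne\Delta_j$, then at some $t<T$ one of $\delta_{it},\delta_{jt}$ is zero and the other is at most $-f^*-\gamma$.
- **A5** (not needed for Theorem 1). For some $\rho>0$ and all large $T$, at least $\rho T$ periods $t<T$ have $\delta_{bt}=0$.

For $\psi>0$, the screened controls are

$$
\hat{\mathcal C}_b=\{c:\ \text{for all }t<T,\ \ y_{bt}=0\Rightarrow y_{ct}\le\psi^{-1}\ \text{ and }\ y_{bt}\ge\psi^{-1}\Rightarrow y_{ct}>0\}. \tag{2}
$$

A weight is a probability vector $\boldsymbol w$ on the controls. Let $\mathcal W_b$ be the random set of all weights supported on $\hat{\mathcal C}_b$. It contains KMK's set, which also bounds the nonzero entries from below. Define

$$
\hat y_{bt}(\boldsymbol w)=\sum_c w_cy_{ct},\qquad \mathrm{Imp}(\boldsymbol w,b)=\sum_{t<T}\{y_{bt}-\hat y_{bt}(\boldsymbol w)\}^2I\{y_{bt}>0\}.
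$$

Let $\tau=\{t<T:y_{bt}>\psi^{-1}\}$ and $s_b=|\tau|$. Let $m_b$ and $\kappa_b\ge1$ be the smallest eigenvalue and the condition number of $s_b^{-1}\sum_{t\in\tau}\boldsymbol\mu_t\boldsymbol\mu_t'$. The bounds below are read as $+\infty$ if $s_b=0$ or $m_b=0$. For a set $U$ of periods, write $\langle u,v\rangle_U=\sum_{t\in U}u_tv_t$ and $\|u\|_U^2=\langle u,u\rangle_U$.

### 2.2 Risk properties and the role of the screening

**The bound.** KMK's theorem states, in the regime $T\to\infty$, that for any $\psi>0$ and $\boldsymbol w\in\mathcal W_b$, with probability at least $1-1/T$,

$$
|y_{bT}-\hat y_{bT}(\boldsymbol w)|\le\frac{\|\boldsymbol\mu_T\|_2}{\sqrt{s_bm_b}}\Big(\kappa_b\,\mathrm{Imp}(\boldsymbol w,b)^{1/2}+8\sigma\sqrt{\log T}\Big)+2\sigma\sqrt{\log T}. \tag{3}
$$

We prove the stronger inequality

$$
|y_{bT}-\hat y_{bT}(\boldsymbol w)|\le\frac{\|\boldsymbol\mu_T\|_2}{\sqrt{s_bm_b}}\Big(\mathrm{Imp}(\boldsymbol w,b)^{1/2}+4\sigma\sqrt{\log T}\Big)+2\sigma\sqrt{\log T}. \tag{4}
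$$

**Risk analysis.** Let $\Phi=\boldsymbol\phi_b-\sum_cw_c\boldsymbol\phi_c$, and call $d_t=\boldsymbol\mu_t'\Phi$ the factor gap. Since $\|d\|_\tau^2\ge s_bm_b\|\Phi\|_2^2$, the Cauchy–Schwarz inequality gives

$$
|d_T|\le\frac{\|\boldsymbol\mu_T\|_2}{\sqrt{s_bm_b}}\,\|d\|_\tau. \tag{5}
$$

It remains to compare $\|d\|_\tau$ with the imbalance, and the error with $|d_T|$. The first lemma lets us restrict attention to the treated unit's own group.

**Lemma 1.** *Assume A1, A4 and $\psi\gamma\ge4$. If $c\notin\mathcal C_b$, then $P(c\in\hat{\mathcal C}_b)\le T^{-9/8}$.*

The assumptions allow moderate dampening, so the treated unit's noise can be biased upward on $\tau$. This bias inflates the observed gap when $d_t\ge0$, which is harmless. When $d_t<0$ it can hide the gap. In that case we also include the periods in which a control exceeds $\psi^{-1}$. By (2), these periods are already counted in the imbalance, and including them offsets the bias.

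**Lemma 2.** *For any nonrandom weight $\boldsymbol w$ supported on $\mathcal C_b$ and any $\psi,x>0$,*

$$
P\big(\boldsymbol w\in\mathcal W_b\ \text{ and }\ \|d\|_\tau>\mathrm{Imp}(\boldsymbol w,b)^{1/2}+\sigma x\big)\le e^{-x^2/4}.
$$

Truncation in period $T$ cannot be discarded as negligible. For fixed $C$, A1 and A3 allow it to have probability $T^{-1/2+o(1)}$. The next lemma accounts for it.

**Lemma 3.** *Assume A1, A3 and $T\ge3$. For any nonrandom weight $\boldsymbol w$ supported on $\mathcal C_b$,*

$$
P\big(|y_{bT}-\hat y_{bT}(\boldsymbol w)|>|d_T|+2\sigma\sqrt{\log T}\big)\le\frac1{T\sqrt{\log T}}.
$$

Together with (5), these lemmas give the main result.

**Theorem 1.** *Assume A1, A3 and A4, and let $T\ge3$ and $\psi\gamma\ge4$. For any $C$, $K$, treated unit $b$ and nonrandom weight $\boldsymbol w$,*

$$
P\big(\boldsymbol w\in\mathcal W_b\ \text{ and (4) fails}\big)\le1/T.
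$$

*In particular, for any fixed $\sigma,\psi>0$ this holds for all large $T$.*

Since (4) implies (3), this proves KMK's theorem for each fixed weight. The next result covers any $\boldsymbol w\in\mathcal W_b$ fitted to the data.

**Theorem 2.** *Assume A1 and A3–A5. Fix $\sigma$, $\psi$ and $C$, and let $T\to\infty$ with $K$ arbitrary. With probability $1-o(1/T)$, inequality (4) holds for all $\boldsymbol w\in\mathcal W_b$ simultaneously.*

Some restriction on $\psi$ in Theorem 1, and on $C$ in Theorem 2, is necessary even for (3).

**Lemma 4.** *In each of the following settings there are models satisfying all of KMK's assumptions A1–A6 in which, with probability tending to one as $T\to\infty$, $\boldsymbol w\in\mathcal W_b$ and (3) fails:*

*(i) $C=2$, $\psi\gamma=1/2$, and $\boldsymbol w$ is nonrandom;*

*(ii) $C=T^{50}$, $\sigma=\psi=1$, and $\boldsymbol w$ is a function of the pre-treatment payments.*

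## 3 Discussion

The screening rule (2) has two roles. It removes controls from other groups, as KMK observed. It also ensures that a large payment to a retained control is counted in the imbalance, which allows the exact treatment of selection in Lemma 2.

Our proofs use the Gaussian noise assumed in KMK's theorem, and we make no claim for sub-Gaussian noise. Whether their penalized criterion returns a weight in $\mathcal W_b$ is the subject of their Lemma 1, a separate statement that we neither use nor reprove.

---

# Supplement

## S1 Proofs of Lemmas 1–3 and Theorem 1

**Notations.** Rescale so that $\sigma=1$; this leaves $\psi\gamma$ unchanged. Put $\theta=\psi^{-1}$, $\ell=\sqrt{\log T}$ and $a_{it}=f_{it}+\delta_{it}$. Let $J$ be the support of $\boldsymbol w$ and $J_+=J\cup\{b\}$. A bar denotes the $\boldsymbol w$-average over controls. Write $\mathrm{Imp}$ for $\mathrm{Imp}(\boldsymbol w,b)$, and set

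$$
r_t=y_{bt}-\bar y_t,\qquad e_t=\epsilon_{bt}-\bar\epsilon_t .
$$

For nonrandom $\boldsymbol w$, $e_t\sim N(0,v)$ with $v=1+\|\boldsymbol w\|_2^2\le2$. If $J\subseteq\mathcal C_b$, then $z_{bt}-\bar z_t=d_t+e_t$.

Let $Q$ be the standard normal upper tail and $h=-Q'/Q$ the hazard rate. For $x>0$ we use $Q(x)\le\frac12e^{-x^2/2}$ and $Q(x)\le e^{-x^2/2}/(x\sqrt{2\pi})$.

**Proof of Lemma 1.** By A1 and A4, at some $t<T$ one of $a_{bt},a_{ct}$ is at least $\gamma$ and the other is at most $-\gamma$. Recall that $\theta\le\gamma/4$ and $\gamma\ge2\ell$. So, except with probability $2Q(3\gamma/4)\le T^{-9/8}$, one payment exceeds $\theta$ and the other is zero. This violates (2). ∎

**Proof of Lemma 2.** Enlarge $\tau$ to

$$
U=\tau\cup\{t<T:\ d_t<0\text{ and }z_{ct}>\theta\text{ for some }c\in J\}.
$$

Suppose $\boldsymbol w\in\mathcal W_b$ and $t\in U$. By (2), $y_{bt}>0$, so $r_t\le d_t+e_t$. Equality holds if $t\in\tau$, because then no control in $J$ is truncated. Otherwise $d_t<0$. In both cases $d_tr_t\ge d_t^2+d_te_t$, and Cauchy–Schwarz gives

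$$
\|d\|_U\,\mathrm{Imp}^{1/2}\ \ge\ \|d\|_U^2+\langle d,e\rangle_U .
$$

Since $\|d\|_U\ge\|d\|_\tau$, the event in the lemma implies

$$
\|d\|_U>x\quad\text{and}\quad-\langle d,e\rangle_U>x\|d\|_U. \tag{S1}
$$

We bound the probability of (S1), no longer assuming $\boldsymbol w\in\mathcal W_b$. We claim that

$$
E\big[\exp(-\eta d_te_t)\mid t\in U\big]\le\exp(\eta^2d_t^2)\qquad\text{for }0\le\eta\le\tfrac12. \tag{S2}
$$

Completing the square shows that the left side equals $\exp(\eta^2d_t^2v/2)\,P_\eta(t\in U)/P_0(t\in U)$. Here $P_\eta$ shifts the mean of $z_{bt}$ by $-\eta d_t$ and that of each $z_{ct}$ by $\eta w_cd_t$. So it suffices that $P_\eta(t\in U)$ is nonincreasing on $[0,\frac12]$.

If $d_t\ge0$, this is clear, since the event is $\{z_{bt}>\theta\}$. If $d_t<0$, let $u_i$ be the mean of $z_{it}-\theta$ under $P_\eta$. Then $P_\eta(t\notin U)=\prod_{i\in J_+}Q(u_i)$ and $\bar u-u_b=|d_t|(1-\eta v)\ge0$. As $h$ is convex and increasing,

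$$
\frac{\partial}{\partial\eta}\log P_\eta(t\notin U)=|d_t|\Big\{\sum_cw_ch(u_c)-h(u_b)\Big\}\ge|d_t|\{h(\bar u)-h(u_b)\}\ge0.
$$

This proves (S2).

Whether $t\in U$ depends only on period $t$, so the periods remain independent given $U$. Condition on any value of $U$ with $\|d\|_U>x$, and take $\eta=x/(2\|d\|_U)<\frac12$. By (S2) and Markov's inequality, (S1) has conditional probability at most

$$
\exp(-\eta x\|d\|_U+\eta^2\|d\|_U^2)=e^{-x^2/4}.\qquad∎
$$

**Proof of Lemma 3.** If $\delta_{bT}\le-f^*-\gamma$, then all period-$T$ payments in $\mathcal C_b\cup\{b\}$ are zero, except with probability $(C+1)Q(\gamma)\le T^{-2}$.

Otherwise $a_{iT}\ge\gamma-\ell$ on $J_+$, by A1 and A3. We always have

$$
z_{bT}-\bar y_T\le r_T\le\max(d_T+e_T,0).
$$

Hence $|r_T|\le|d_T|+2\ell$ outside the two events

$$
\{e_T>2\ell\}\quad\text{and}\quad F=\{\bar y_T-z_{bT}+d_T>2\ell\}. \tag{S3}
$$

The first has probability at most $q=Q(\sqrt2\,\ell)$. If no control in $J$ is truncated, $F$ reads $-e_T>2\ell$. Also $P(F\mid z_{cT}\le0)\le P(F)$, because this conditioning only replaces $y_{cT}$ by zero. Therefore

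$$
P(F)\le q+C\,Q(\gamma-\ell)P(F)\le q+\tfrac12P(F),
$$

where we used $(\gamma-\ell)^2\ge\gamma^2/2-\ell^2\ge2\log C$. The total probability is at most $3q\le3/(2\sqrt\pi\,T\ell)<1/(T\ell)$. ∎

**Proof of Theorem 1.** If some $c\in J$ lies outside $\mathcal C_b$, then $P(\boldsymbol w\in\mathcal W_b)\le T^{-9/8}$ by Lemma 1. Otherwise combine (5), Lemma 2 with $x=4\ell$, and Lemma 3. The failure probability is at most $T^{-4}+1/(T\ell)$, which is below $1/T$ for $T\ge3$. ∎

## S2 Data-dependent weights and counterexamples

For Theorem 2 we select periods by a sum that is independent of the contrasts between units. This device is familiar from post-selection inference (see, e.g., Rasines and Young, 2023). We also use the fact that noise adds a term of order $T$ to the imbalance, as in Ferman and Pinto (2021).

**Proof of Theorem 2.** We discard finitely many events of probability $o(1/T)$. Let $G$ be the event that $|\epsilon_{it}|<\gamma$ for $b$, all controls and all $t\le T$. Then $P(G^c)\le2(C+1)TQ(\gamma)=o(1/T)$. By this and Lemma 1, we may assume $G$ and $\hat{\mathcal C}_b\subseteq\mathcal C_b$.

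Discard also the exceptional events in the proof of Lemma 3 for each unit vector supported on $\mathcal C_b$. The expressions in (S3) are affine in $\boldsymbol w$, so $|r_T|\le|d_T|+2\ell$ then holds for all $\boldsymbol w\in\mathcal W_b$.

There are at most $2^C$ possible values of $\hat{\mathcal C}_b$. Fix a nonempty one, $J\subseteq\mathcal C_b$, and put $J_+=J\cup\{b\}$. By (5), it remains to show on $\{\hat{\mathcal C}_b=J\}$ that $\|d\|_\tau\le\mathrm{Imp}^{1/2}+4\ell$ for all weights supported on $J$.

*Screened controls have few mismatched zeros.* Let $N_c$ count the periods $t<T$ in which exactly one of $y_{bt},y_{ct}$ is zero. Let $p_t$ be the probability of this in period $t$. Let $q_t$ be the probability that one is zero and the other exceeds $\theta$. For $z\sim N(a,1)$, a shift of the mean and Cauchy–Schwarz give

$$
P(z>0)=E\big[e^{\theta(z-a)-\theta^2/2}I\{z>\theta\}\big]\le e^{\theta^2/2}P(z>\theta)^{1/2}.
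$$

Applying this to both units gives $p_t^2\le2e^{\theta^2}q_t$. With $\xi=T^{-1/2}$, independence across periods gives

$$
\begin{aligned}
E\big[(1+\xi)^{N_c}I\{c\in\hat{\mathcal C}_b\}\big]&\le\prod_{t<T}\{1-p_t+(1+\xi)(p_t-q_t)\}\\
&\le\exp\sum_{t<T}(\xi p_t-q_t)\ \le\ \exp(e^{\theta^2}/2).
\end{aligned}
$$

By Markov's inequality we may assume $N_c\le T^{2/3}$ for all $c\in J$.

*Truncation changes the imbalance little.* Define

$$
V=\Big\{t<T:\ \sum_{i\in J_+}z_{it}>0\ \text{ and }\ \min_{i\in J_+}a_{it}>-\gamma\Big\}.
$$

On $G$, this set contains every $t<T$ in which all units of $J_+$ are paid. Hence $\tau\subseteq V$ by (2), and $|V|\ge\rho T$ by A1 and A5. In these fully paid periods, $r_t=d_t+e_t$.

Any other $t\in V$ has both a paid and an unpaid unit in $J_+$, so there are at most $CT^{2/3}$ such periods. In each, $z_{bt}<\theta$ by (2), and $z_{it}>-2\gamma$ on $J_+$. Thus $d_t+e_t<\theta+2\gamma$. If $d_t+e_t<-\theta-2\gamma$, then $\bar z_t>\theta$, so $y_{bt}>0$ by (2) and $r_t\le d_t+e_t<0$. Consequently

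$$
\|d+e\|_V^2\le\mathrm{Imp}+CT^{2/3}(\theta+2\gamma)^2=\mathrm{Imp}+o(T). \tag{S4}
$$

*The noise absorbs this change.* The contrasts $g_{ct}=\epsilon_{bt}-\epsilon_{ct}$, $c\in J$, are uncorrelated with the sums defining $V$. They are therefore independent of $V$. Let $\Pi$ be the orthogonal projection of $\mathbb R^V$ onto the span of the vectors $(f_{bt}-f_{ct})_{t\in V}$, $c\in J$. Conditionally on $V$ alone, with $|V|\ge\rho T$, we have two estimates.

- $\|\Pi g_c\|_V^2/2$ is chi-square with at most $C$ degrees of freedom. Its moment generating function at $1/4$ shows that $\|\Pi g_c\|_V>4\ell$ has probability at most $2^{C/2}T^{-2}$.
- $\langle g_c,g_{c'}\rangle_V$ is a sum of $|V|$ i.i.d. terms with mean 1 or 2. Its fourth central moment shows that $\langle g_c,g_{c'}\rangle_V<|V|/2$ has probability $O(T^{-2})$.

Discard these events. Since $e=\sum_cw_cg_c$, every weight supported on $J$ now satisfies $\|\Pi e\|_V\le4\ell$ and $\|e\|_V^2\ge\rho T/2$. As $\Pi d=d$, Pythagoras' theorem and (S4) give, for large $T$,

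$$
\|d+\Pi e\|_V^2=\|d+e\|_V^2-\|e\|_V^2+\|\Pi e\|_V^2\le\mathrm{Imp}+o(T)-\rho T/2+16\ell^2\le\mathrm{Imp}.
$$

Hence $\|d\|_\tau\le\|d\|_V\le\mathrm{Imp}^{1/2}+4\ell$. ∎

**Proof of Lemma 4.** Take $\sigma=K=1$, so that $\kappa_b=1$. We work on the event $G$ above, whose probability tends to one in both settings.

(i) Let all $\phi_i=1$, $\mu_1=\gamma$, and $\mu_t=3\gamma$ for $t\ge2$. Let $\Delta_b=\Delta_1$ equal $-4\gamma$ at $t=1,2,T$, and let $\Delta_2$ equal $-4\gamma$ at $t=2$. All other entries are zero. Take $\theta=2\gamma$ and $\boldsymbol w=(0,1)$.

On $G$ we have $y_{b1}=y_{b2}=y_{22}=0$ and $y_{21}<\theta$, while $y_{bt},y_{2t}>\theta$ for $3\le t<T$. So $\boldsymbol w\in\mathcal W_b$, $s_b=T-3$ and $m_b=\mu_T^2$. Also $\mathrm{Imp}/s_b\to2$ in probability. The right side of (3) is thus $2\ell+O_P(1)$. The error is $y_{2T}>2\gamma>4\ell$.

(ii) Let $\mu_t=1$ for $t<T$ and $\mu_T=T$. Let $\phi_b=\phi_1=\gamma+T$ and $\phi_c=\gamma$ for $c\ge2$. Give all units the dampening $-f^*-\gamma$ at $t=1$ and zero elsewhere. On $G$, every control satisfies (2), $s_b=T-2$ and $m_b=1$.

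Put all weight on the control $c\ge2$ with the largest total pre-treatment payment. The maximum of $C-1$ independent standard normals is $(10+o_P(1))\ell$. So the residuals $r_t$, $t\in\tau$, have average $T-(10+o_P(1))\ell/\sqrt{s_b}$. Their empirical variance is at most $4\gamma^2$, and hence

$$
(\mathrm{Imp}/s_b)^{1/2}=T-(10+o_P(1))\,\ell/\sqrt{s_b}.
$$

The right side of (3) is then $T^2-(2+o_P(1))\ell\sqrt T$. The error is at least $T^2-2\gamma$.

Both models satisfy the assumptions of Section 2.1. KMK's remaining requirements also hold:

- Distinct dampening sequences have distinct pre-treatment supports (A2).
- Each sequence reaches $-f^*-\gamma$ before $T$ (A3) and vanishes in at least $T-3$ periods (A5).
- On $G$, control $1\in\mathcal C_b$ has squared imbalance at most $4\gamma^2T=O(T\log T)$ (A5).
- The weights used are unit vectors, so their nonzero entries exceed $1/(CT)$ (A6). ∎
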